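# A Sharp Radius for Minimax Curriculum Learning, and the Hardness of Converging Inside It

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimax curriculum learning (MCL) takes gradient steps on $k$ samples that a greedy teacher selects for high loss and high submodular diversity. We determine limits on its convergence within a stage of fixed size $k\ge2$ and diversity weight $\lambda$. For $\beta$-strongly convex losses and a diversity function whose marginal gains vary by at most $\sigma$ per sample, let $R^2=(k-1)\lambda\sigma/(2k\beta)$. With learning rate $1/(k\beta t)$ and bounded gradients, the squared distance to the minimax solution is at most $R^2+O(1/t)$. For every $r<R$, it is undecidable whether the same iteration, from a given start in dimension seven, ever comes within distance $r$. Whether it converges is also undecidable.

Two further lower bounds apply to every update rule. For quadratic losses with Hessian $\beta I$ and each fixed $k\ge2$, finding an approximate stationary point of the greedy gradient is PPAD-complete, although the minimax problem itself is solvable in polynomial time. In fixed dimension $d\ge2$, with bounded data and $k$ unrestricted, finding an $\epsilon$-stationary point for these losses takes $\Theta(\epsilon^{-(d-1)})$ queries to the teacher. All our lower bounds hold at arbitrarily small positive curvature.

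## 1 Introduction

Curriculum learning (Bengio et al., 2009) trains a model on a chosen sequence of training sets. In MCL (Zhou & Bilmes, 2018), a teacher chooses each set in response to the current model. Given samples $V$, losses $L_i$ and a monotone submodular diversity function $F$, one stage addresses

$$\min_{w\in\mathbb R^d}g(w),\qquad g(w)\triangleq\max_{|A|\le k}G_w(A),\qquad G_w(A)\triangleq\sum_{i\in A}L_i(w)+\lambda F(A).\tag{1}$$

The inner loop alternates between greedy maximization of $G_w$ and a gradient step on the selected losses.

Theorems 1 and 2 of that paper assume that the inner loop runs until it converges to a point $\hat w$. For $\beta$-strongly convex losses they give

$$\|\hat w-w^*\|^2\le\frac{2\kappa_F}{\beta c_1}\cdot\frac{\lambda}{k}\cdot g(w^*),\tag{2}$$

where $w^*$ solves Eq. (1), $\kappa_F$ is the curvature of $F$, and $c_1$ is the smallest ratio of loss to singleton value along the run. Its Lemma 1 bounds the squared distance to $\hat w$ by a geometrically decaying term plus an additive error. Two improvements suggest themselves: shrink the radius in Eq. (2), and remove the additive error to obtain an actual rate of convergence.

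Adibi et al. (2022) study general convex-submodular problems. They show that the averaged iterate approximates the optimal value within $e/(e-1)$, up to a vanishing error, and that better factors are NP-hard. These results do not determine whether the greedy iteration comes to rest, or how hard it is to find a point where it does.

Learning dynamics are known to be complicated in other settings. Approximate inference can make the perceptron diverge (Kulesza & Pereira, 2007), and online gradient descent on a designed sequence of examples can perform polynomial-space computations (Chatziafratis et al., 2019). PPAD-hardness and query lower bounds hold for nonconvex-nonconcave games (Bernasconi & Castiglioni, 2026; Bernasconi et al., 2026). Closest in spirit, they also hold for stable points in performative prediction (Anagnostides et al., 2026), where the response of the data to the model is part of the input. In MCL, by contrast, the objective is strongly convex, $F$ does not depend on the model, and the response is the standard greedy algorithm.

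### 1.1 Our Approach

We build instances in which the first greedy choice commits the teacher to a whole block of samples. That choice depends on tiny differences between losses. The gradient depends on the rest of the block, which can be designed independently. Consequently the gradient field near $w^*$ can be prescribed almost at will (Theorem 2).

We first prove that the iterates approach a ball of radius $R$ around $w^*$ (Theorem 1), and use the construction to show that $R$ is exact (Corollary 1). We then prove three lower bounds on convergence inside this ball (Theorems 3–5).

Our blocks form a partition system in the sense of Feige (1998). Encoding machines in piecewise constant dynamics is classical (Asarin et al., 1995), and we reduce from the fixed-point problems of Chen et al. (2009) and Chen & Teng (2007). What is new is that the greedy teacher realizes such dynamics, and the exact scale on which it does so. The results concern worst-case instances and full gradients on the selected set.

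## 2 The Greedy Teacher

Let $|V|=n\ge k\ge2$. The losses are nonnegative, differentiable and $\beta$-strongly convex, and $F$ is normalized, monotone and submodular. Write $F(i|A)=F(A\cup\{i\})-F(A)$. The curvature is $\kappa_F=1-\min_iF(i|V\setminus i)/F(i)$ (Conforti & Cornuéjols, 1984). Define

$$\sigma\triangleq\max_i\,[F(i)-F(i|V\setminus i)]\le\kappa_F\max_iF(i),\qquad R^2\triangleq\frac{k-1}{2k}\cdot\frac{\lambda\sigma}{\beta}.\tag{3}$$

Let $\hat A(w)$ be the result of $k$ greedy steps on $G_w$, with ties broken by any fixed order. The *greedy gradient* is

$$v(w)\triangleq\frac1{k\beta}\sum_{i\in\hat A(w)}\nabla L_i(w).$$

With the usual learning rate for nonsmooth strongly convex problems, the inner loop is

$$w^{t+1}=w^t-\frac{v(w^t)}{t+1},\qquad t\ge1.\tag{4}$$

Since $v$ is discontinuous, we adapt the notion of stationarity of Goldstein (1977). A point $w$ is **$\epsilon$-stationary** if there are *witnesses* $w_l$ with $\|w_l-w\|\le\epsilon$ and convex weights $\alpha_l$ such that $\|\sum_l\alpha_lv(w_l)\|\le\epsilon$. It is **stationary** if this holds for all $\epsilon>0$.

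This is a weak requirement. Suppose an iteration $w^{t+1}=w^t-\theta_tv(w^t)$ with $\theta_t\ge0$ stays within $\epsilon$ of $w^{t_0}$ over a window starting at $t_0$ whose steps sum to at least one. Telescoping shows that $w^{t_0}$ is $\epsilon$-stationary. Likewise, the limit of a convergent run with $\sum_t\theta_t=\infty$ is stationary.

### 2.1 The Additive Error of Greedy

We need an additive counterpart of the bound of Nemhauser et al. (1978).

**Lemma 1.** *For every $w$, we have $g(w)-G_w(\hat A(w))\le(k-1)\lambda\sigma/2=k\beta R^2$.*

*Proof.* Write $G=G_w$ and $s=\lambda\sigma$. Let $O$ be an optimal set of size $k$. Greedy picks $a_1,\dots,a_k$ with gains $\rho_1,\dots,\rho_k$, and we write $A_t=\{a_1,\dots,a_t\}$. For $0\le t<k$ put

$$q_t=|O\setminus A_t|\ge k-t,\qquad z_t=G(O)-\sum_{u\le t,\ a_u\in O}\rho_u-s|A_t\setminus O|.$$

Any two marginal gains of one sample differ by at most $s$. Together with submodularity and the greedy rule, this gives

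$$G(O)+\sum_{u\le t,\ a_u\notin O}(\rho_u-s)\le G(O\cup A_t)\le\sum_{u\le t}\rho_u+q_t\rho_{t+1}.$$

Hence $\rho_{t+1}\ge z_t/q_t$. We prove by induction on $h=k-t$ that

$$\sum_{u>t}\rho_u\ge\frac h{q_t}\Big(z_t-\frac{s(h-1)}2\Big).\tag{5}$$

The case $h=1$ was just shown. Let $h\ge2$ and abbreviate $q=q_t$, $z=z_t$, $\rho=\rho_{t+1}$.

1) If $a_{t+1}\notin O$, then $(q_{t+1},z_{t+1})=(q,z-s)$. The sum is at least $\frac zq+\frac{h-1}q\big(z-\frac{sh}2\big)$, which equals the right side of Eq. (5).

2) If $a_{t+1}\in O$, then $(q_{t+1},z_{t+1})=(q-1,z-\rho)$. The sum is at least

$$\rho+\frac{h-1}{q-1}(z-\rho)-\frac{s(h-1)(h-2)}{2(q-1)}.$$

The coefficient of $\rho$ is nonnegative. Using $\rho\ge z/q$ and $\frac{h-2}{q-1}\le\frac hq$ gives Eq. (5).

At $t=0$, Eq. (5) is the claim. □

### 2.2 Convergence to a Ball

The next theorem follows from Lemma 1 by the standard analysis of inexact subgradients (see Nedić & Bertsekas, 2010).

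**Theorem 1.** *(Attracting ball) Every stationary point lies within distance $R$ of $w^*$. If $\|v(w^t)\|\le M$ along Eq. (4), then*

$$\|w^t-w^*\|^2\le R^2+M^2/t\qquad\text{for all }t\ge2.$$

*Proof.* Since $g(w')\ge G_{w'}(\hat A(w))$, strong convexity and Lemma 1 give

$$g(w')\ge g(w)+k\beta\Big[\langle v(w),w'-w\rangle+\tfrac12\|w'-w\|^2-R^2\Big].\tag{6}$$

The function $g$ is a maximum of $k\beta$-strongly convex functions, so $g(w)\ge g(w^*)+\frac{k\beta}2\|w-w^*\|^2$. Taking $w'=w^*$ yields

$$\langle v(w),w-w^*\rangle\ge\|w-w^*\|^2-R^2.\tag{7}$$

Average Eq. (7) over the witnesses of a stationary point and let $\epsilon\to0$. Since $v$ is locally bounded, the left side tends to zero. This proves the first claim.

For the second, put $E_t=\|w^t-w^*\|^2-R^2$. Eqs. (4) and (7) give $E_{t+1}\le\frac{t-1}{t+1}E_t+\frac{M^2}{(t+1)^2}$. Thus $t(t+1)E_{t+1}\le(t-1)tE_t+M^2$, and summation gives $E_{t+1}\le M^2/(t+1)$. □

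**Remarks:** If all singleton values are one and the losses at $w^*$ are at least $c_1$, the right side of Eq. (2) is at least $2\kappa_F\lambda/\beta\ge4R^2$.

### 2.3 Prescribing the Gradient Field

Call an instance **spherical** if $L_i(w)=\frac\beta2\|w-x_i\|^2+b_i$ with $b_i\ge0$. These losses have condition number one. We specify them as $\frac\beta2\|w\|^2+\ell_i(w)$ with $\ell_i$ affine, plus a common constant that makes them nonnegative.

For a spherical instance, $v(w)=w-\bar x(w)$, where $\bar x(w)$ is the mean of the centers $x_i$ in $\hat A(w)$. An $\epsilon$-stationary point therefore satisfies

$$\Big\|w-\sum_l\alpha_l\bar x(w_l)\Big\|\le2\epsilon.\tag{8}$$

In particular, its witnesses lie within $3\epsilon$ of the convex hull of the centers.

For disjoint blocks $B_0,\dots,B_N$ of size $k$, with $N\ge1$, and for $\kappa\in(0,1]$, define

$$H(A)=k\Big[1-\prod_{j}\Big(1-\frac{|A\cap B_j|}k\Big)\Big],\qquad F(A)=(1-\kappa)|A|+\kappa H(A).\tag{9}$$

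The function $H$ is a coverage function: spread mass $k$ uniformly over $\{0,\dots,k-1\}^{N+1}$, and let sample $u$ of $B_j$ cover the points whose $j$th coordinate is $u$. Thus $F$ is monotone submodular, $F(i)=1$, and $\kappa_F=\sigma=\kappa$. It has two further properties.

- **(F1)** After $t<k$ picks from a single block, the remaining samples of that block have equal marginal gain. Every other sample has gain smaller by at least $\kappa t/k$.
- **(F2)** All blocks have the same value. Every other $k$-set has value smaller by at least $\kappa k^{1-k}$.

For (F1), the two marginal gains of $H$ are $1$ and $1-t/k$. For (F2), the product has at most $k$ factors different from one, each at least $1/k$.

From here through Theorem 4, fix any $k\ge2$, $\beta,\lambda>0$ and $\kappa\in(0,1]$, and let $R$ be given by Eq. (3) with $\sigma=\kappa$. In computational statements these parameters are rational.

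**Theorem 2.** *(Simulation) Let $K\subset\mathbb R^d$ be bounded and nonempty. Let $y_1,\dots,y_N\in\mathbb R^d$ be targets and $\psi_1,\dots,\psi_N$ affine scores. Suppose that for some $c,\xi>0$,*

$$\xi\le\langle y_j,w\rangle+c\le R^2-\xi\qquad\text{for all }j\text{ and all }w\in K.\tag{10}$$

*Then there is a spherical instance with the function $F$ of Eq. (9) such that $w^*=0$ and, for every $w\in K$,*

$$v(w)=w-y_j\quad\text{for some }j\in\operatorname{argmax}_i\psi_i(w).$$

*Proof.* Add a common constant to the scores to make them positive on $K$. Put $s=\lambda\kappa$ and $\zeta=2\beta\xi/(k-1)$. Take any $\tau>0$ such that, for all $j$, we have $\tau\psi_j<\zeta/2$ on $K$ and $\tau|\psi_j(0)|\le sk^{-k}$.

Name the samples of $B_j$ as $(j,0),\dots,(j,k-1)$, and call $(j,0)$ its *leader*. Set $\ell_{0,u}=0$ and, for $j\ge1$,

$$\ell_{j,u}(w)=-\frac{2\beta u}{k-1}\big(\langle y_j,w\rangle+c\big)+\tau\psi_j(w)\big(\mathbf 1_{u=0}-\mathbf 1_{u=1}\big).\tag{11}$$

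Then $\sum_u\ell_{j,u}(w)=-k\beta(\langle y_j,w\rangle+c)$, so the centers of $B_j$ have mean $y_j$.

Fix $w\in K$. Since $2\beta R^2/(k-1)=s/k$, Eq. (10) implies

$$-\frac{su}k+\frac\zeta2<\ell_{j,u}(w)<0\qquad(j\ge1,\ u\ge1).\tag{12}$$

The leaders of $B_1,\dots,B_N$ have $0<\ell_{j,0}(w)<\zeta/2$. All singleton values of $F$ agree, so greedy first picks the leader of a block $B_j$ with maximal score.

Suppose its first $t$ picks lie in $B_j$, where $1\le t<k$. Some $(j,u)$ with $1\le u\le t$ is still available. Up to a term common to all candidates, its gain exceeds $\zeta/2-st/k$ by Eq. (12). By (F1), every sample outside $B_j$ has gain below $\zeta/2-st/k$. So the next pick also lies in $B_j$. By induction $\hat A(w)=B_j$, and $v(w)=w-y_j$.

It remains to locate $w^*$. At $w=0$, each other block is worse than $B_0$ by $k\beta c$. A $k$-set that is not a block gains at most $sk^{1-k}$ over $B_0$ in loss, and by (F2) it loses at least that much in $\lambda F$. Hence $g(0)=G_0(B_0)\le G_w(B_0)\le g(w)$ for every $w$. □

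**Corollary 1.** *(Both scales are exact)*

*(a) For every $0<r<R$, some spherical instance with $d=1$, $n=2k$ and $\sigma=\kappa$ has a unique stationary point, at distance $r$ from $w^*$.*

*(b) Let $K$ be the closed ball of radius $r$ about the origin. If $r<R/\sqrt2$, then for every continuous $\Phi:K\to K$ and $\epsilon>0$, some spherical instance with $\sigma=\kappa$ and $w^*=0$ satisfies $\|v(w)-(w-\Phi(w))\|\le\epsilon$ on $K$. If $r>R/\sqrt2$, this fails even for general instances with $\sigma\le\kappa$.*

*Proof.* (a) Apply Theorem 2 with $N=1$, $y_1=r$, $\psi_1=1$, $c=(R^2-r^2)/2$, and $K$ a small neighborhood of $[0,r]$. On $K$ we have $v(w)=w-r$. The centers are nonnegative and sum to $kr$, so $\bar x(w)\in[0,r]$ everywhere. By Eq. (8), every stationary point lies in $[0,r]$. Hence $r$ is the only one.

(b) Take a fine net $p_1,\dots,p_N$ of $K$, and set $y_j=\Phi(p_j)$ and $\psi_j(w)=2\langle p_j,w\rangle-\|p_j\|^2$. Eq. (10) holds with $c=R^2/2$ and $\xi=R^2/2-r^2$. The largest score belongs to a nearest net point, so uniform continuity gives the approximation.

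Conversely, adding Eq. (6) to its symmetric version gives

$$\langle v(w)-v(w'),w-w'\rangle\ge\|w-w'\|^2-2R^2.$$

Let $\Phi$ be the identity and $w,w'$ antipodal on the boundary of $K$. Then $4r\epsilon\ge4r^2-2R^2$, which fails for small $\epsilon$ when $r>R/\sqrt2$. □

**Remarks:** By (a), the worst-case squared error of a stage is proportional to $\lambda$ and does not decrease with $k$, despite the factor $1/k$ in Eq. (2).

The construction also works for the square-root feature functions used in the MCL experiments. Let $F(A)=\frac{2\kappa}k\sum_e\sqrt{|A\cap e|}$, where $e$ ranges over pairs of samples from different blocks. This is a multiple of $|A|$ minus a penalty of $\frac{2\kappa}k(2-\sqrt2)\ge\kappa/k$ for each such pair inside $A$. It has equal singleton values and satisfies (F1) and (F2), which is all that the proof of Theorem 2 uses. The undecidability and PPAD-hardness below therefore hold for this family too. Its $\sigma$ is larger, so we do not claim a sharp radius for it.

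## 3 Lower Bounds

### 3.1 Entering a Smaller Ball

A two-counter machine has finitely many states and two nonnegative integer counters. Each transition depends on the state and on which counters are zero, and changes each counter by at most one. Whether such a machine halts from zero counters is undecidable (Minsky, 1967).

**Proposition 1.** *Let $J$ be rotation of the plane by a right angle. Let $a_1=0$ and $a_{t+1}=a_t+(I+2J)\chi_t$, where $\chi_t$ is the sign vector of $a_t-(\frac12,\frac12)$. Then $a_t/t$ does not converge.*

The proof is in Appendix 4.1.

**Theorem 3.** *(Undecidability) Fix $0<r<R$. From a two-counter machine one can compute a rational spherical instance in $\mathbb R^7$ with $\kappa_F=\sigma=\kappa$, and a rational start $w^1$, such that Eq. (4) behaves as follows.*

1. *While the machine has not halted, $\|w^t-w^*\|>r$.*
2. *If the machine halts, then $w^t\to w^*$.*
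3. *If it never halts, then $w^t$ does not converge.*

*Hence convergence is undecidable, and so is entry into the ball of radius $r$ about $w^*$. Even among runs that converge to $w^*$, no computable function of the input bounds the entry time.*

*Proof.* Number the states by integers and choose a rational $r'\in(r,R)$. Write points as $w=(w_0,\nu z)$ with $z=(z_0,\dots,z_5)$, where $\nu>0$ is a small rational. Coordinate $z_0$ will hold a unit, $z_1$ the state, $(z_2,z_3)$ the counters, and $(z_4,z_5)$ the sequence of Proposition 1.

For each state $q$ and signs $\chi=(\chi_2,\dots,\chi_5)\in\{\pm1\}^4$, define the score

$$\psi_{q,\chi}(w)=2qz_1-q^2z_0+\sum_{i=2}^5\chi_i\Big(z_i-\frac{z_0}2\Big).$$

If $q$ is halting, its target is $0$. Otherwise, read $\chi_2$ and $\chi_3$ as the results of the counter tests, with $-1$ meaning zero. Let $q'$ be the resulting state and $\delta_2,\delta_3$ the counter changes. The target is

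$$y_{q,\chi}=\Big(r',\ \nu\big(0,\ q'-q,\ \delta_2,\ \delta_3,\ (I+2J)(\chi_4,\chi_5)\big)\Big).$$

Set $w^1=(r',\nu(1,q_1,0,0,0,0))$, where $q_1$ is the initial state.

Let $K$ be the convex hull of $0$, $w^1$ and the targets. For small enough $\nu$, all inner products between these points lie in $[0,(R^2+r'^2)/2]$. Thus Eq. (10) holds with $c=\xi=(R^2-r'^2)/4$, and we apply Theorem 2. On $K$, Eq. (4) becomes

$$(t+1)w^{t+1}=tw^t+y,$$

where $y$ is a target of maximal score. In particular the iterates stay in $K$.

We claim that, up to the halting time, $tw^t=(tr',\nu Z_t)$, where $Z_t$ consists of $1$, the machine's $t$th configuration, and $a_t$. This holds for $t=1$. The scores are linear, so their maximizer is unchanged when $w^t$ is multiplied by $t$. At an integer vector with $z_0=1$, the unique maximizer is $q=z_1$ and $\chi_i=\operatorname{sign}(z_i-\frac12)$. Adding its target performs one transition and one step of Proposition 1, which proves the claim.

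While the machine runs, the first coordinate of $w^t$ is $r'$, which gives item 1. Once it halts, the target is $0$ and $tw^t$ stays constant, which gives item 2. Item 3 follows from Proposition 1. Finally, a computable bound on the entry time would bound the halting time. □

**Remarks:** Theorems 1 and 3 concern the same iteration. It is inside any ball of radius $r>R$ after $2+M^2/(r^2-R^2)$ steps, whereas for $r<R$ there is no computable bound. Theorem 3 relies on the learning rate in Eq. (4) and on exact arithmetic. The next two results do not depend on the update rule.

### 3.2 Training Sets of Fixed Size

We use Theorem 1.2 of Chen et al. (2009): for every constant $\gamma>0$, finding an $m^{-\gamma}$-approximate Nash equilibrium of an $m\times m$ two-player game with payoffs in $[0,1]$ is PPAD-complete.

**Theorem 4.** *(PPAD-completeness) Fix $k\ge2$. Consider rational spherical instances, with the dimension part of the input and $F$ listed on sets of size at most $k$. Finding an $\epsilon$-stationary point with witnesses is PPAD-complete. Hardness holds with $\kappa_F=\kappa$, centers of norm at most $R$, and inverse-polynomial $\epsilon$. On the same inputs, $w^*$ is exactly computable in polynomial time.*

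*Proof.* Let $(P,Q)$ be a game as above, and fix a rational $r\in[R/12,R/6]$. Write $w=(w',w'')\in\mathbb R^{2m}$. For each pair of actions $(i,j)$, set

$$y_{ij}=r(e_i,e_j),\qquad\psi_{ij}(w)=(Pw'')_i+(Q^{\top}w')_j.$$

Let $K$ be the ball of radius $R$ about the origin. Since $\|y_{ij}\|\le R/4$, Eq. (10) holds with $c=R^2/2$ and $\xi=R^2/4$. Apply Theorem 2. By Eq. (11), an inverse-polynomial $\tau$ meets the requirements of that proof and keeps all centers within norm $3R/4$. The instance has polynomial size.

Let $w$ be $\epsilon$-stationary for $\epsilon=r/(6m^2)$. By Eq. (8) its witnesses lie in $K$, so each $\bar x(w_l)$ is a target. Hence $\sum_l\alpha_l\bar x(w_l)=r(p,q)$ for mixed strategies $p$ and $q$, and every witness is within $3\epsilon$ of $r(p,q)$.

Each action $i$ in the support of $p$ maximizes $(Pw_l'')_i$ for some witness. The rows of $P$ have norm at most $\sqrt m$, so $i$ is within $6\sqrt m\,\epsilon/r=m^{-3/2}$ of a best response to $q$. The same holds for the other player. Thus $(p,q)$ is an $m^{-3/2}$-approximate equilibrium, which proves hardness. Membership is shown in Appendix 4.3.

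Finally, $w^*$ is found by minimizing $\frac{k\beta}2\|w\|^2+z$ subject to the $\binom nk$ linear constraints $z\ge\sum_{i\in A}\ell_i(w)+\lambda F(A)$. Convex quadratic programs are exactly solvable in polynomial time (Kozlov et al., 1979). □

**Remarks:** Hardness does not require the witnesses. Projecting $w/r$ onto the product of the two simplices already gives an $O(m^{-3/2})$-approximate equilibrium.

Started at a target, Eq. (4) on this instance is fictitious play in $(P,Q)$, which is known to cycle in some games (Shapley, 1964). So Eq. (1) is a zero-sum game, but a greedy teacher choosing just two samples can make it behave like any general-sum game.

### 3.3 Models of Fixed Dimension

We now let $k$ grow and prove an unconditional bound. An algorithm knows all the losses. A *query* returns either $\hat A(w)$ for a chosen $w$ or $F(A)$ for a chosen $A$.

A *discrete Brouwer function* maps the grid $\{0,\dots,m-1\}^d$ to $\mathcal E=\{0,\pm e_1,\dots,\pm e_d\}$ and has two properties. First, $x+f(x)$ always lies in the grid. Second, points at $\ell_\infty$-distance one never have opposite nonzero values. Such a function has a zero. For fixed $d\ge2$, finding one takes $\Omega(m^{d-1})$ expected queries, even with randomization (Chen & Teng, 2007, Theorem 2.2).

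We also use a standard fact, proved in Appendix 4.2.

**Proposition 2.** *If $U:2^V\to[-C/2,C/2]$ and $U(\emptyset)=0$, then $\tilde U(A)=U(A)+C|A|(2n-|A|)$ is normalized, monotone and submodular.*

**Theorem 5.** *(Query complexity) Fix $d\ge2$, $\beta,\lambda>0$ and $\kappa\in(0,1]$, and let $D^2=\lambda\kappa/\beta$. Consider spherical instances in $\mathbb R^d$ with $\|x_i\|\le D$, $F(i)\le1$ and $\kappa_F\le\kappa$. As $\epsilon\to0$, the query complexity of finding an $\epsilon$-stationary point is*

$$\Theta\big((D/\epsilon)^{d-1}\big).$$

*The upper bound is deterministic. The lower bound holds for the expected cost of randomized algorithms, on instances with $n=O(\log(D/\epsilon))$ samples.*

*Proof.* The upper bound is in Appendix 4.3. For the lower bound, the first half of the greedy picks will read the position of $w$, and the second half will produce the value of $f$ there.

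*The grid.* Put $r=D/64$ and $a=r/(4d)$. Divide $[-a,a]^d$ into $2^h$ cells per side, where $h$ is the largest integer for which the cell width exceeds $4\epsilon$. For small $\epsilon$ we have $h\ge1$, $4\epsilon<a$ and $2^h=\Theta(D/\epsilon)$. Extend the outer cells to infinity.

Binary search, one coordinate after another, finds a closed cell containing $w$ with $b=dh$ comparisons. Comparison $j$ compares a fixed coordinate $w_{i(j)}$ with a threshold in $[-a,a]$ determined by the earlier answers. Let $f$ be a discrete Brouwer function on the grid of cells.

*The losses.* Set $k=2b$ and $s=\lambda\kappa/2$. For each comparison $j$, create a pair of *address samples* $c_{j,0},c_{j,1}$ with affine parts $0$ and $\tau w_{i(j)}$. Here $\tau>0$ is small and independent of $f$. For each $e\in\mathcal E$, create a block $B_e$ of $b$ samples with

$$\ell_{e,u}(w)=-\frac{2\beta u}{b-1}\Big(2r\langle e,w\rangle+\frac{D^2}{16}\Big),\qquad u=0,\dots,b-1.$$

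Thus $n=(2d+3)b$. The centers of $B_e$ have mean $2re$, and all centers have norm at most $D/2$ for small $\tau$. For $\|w\|\le D$, the bracket lies in $[D^2/32,3D^2/32]$, so

$$-\frac{3su}{4b}\le\ell_{e,u}(w)\le-\frac{su}{8b}.\tag{13}$$

*The diversity function.* A *prefix* is a set $S=\{c_{1,z_1},\dots,c_{j,z_j}\}$, possibly empty, recording the first $j$ answers. Define $U(\emptyset)=0$. For a prefix $S$ of length $j<b$ with next threshold $\theta(S)$, define

$$U(S\cup c_{j+1,0})=U(S)+2D,\qquad U(S\cup c_{j+1,1})=U(S)+2D-\theta(S).$$

If $S$ has length $b$ and names cell $x$, give the value $U(S)+2D$ to the set consisting of $S$ and the leader of $B_{f(x)}$. Set $U=0$ on all other sets. Then $0\le U\le3D(b+1)$. Form $\tilde U$ with $C=6D(b+1)$.

Let $H'(A)$ be the number of address pairs met by $A$, plus the function $H$ of Eq. (9) for the blocks $B_e$, with $b$ in place of $k$. Set

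$$F(A)=(1-\kappa)|A|+\frac\kappa2H'(A)+\frac\tau\lambda\tilde U(A).$$

By Proposition 2, $F$ is monotone submodular. For small $\tau$, its singleton values are at most one. Its marginal gains are at least $1-\kappa$, so $\kappa_F\le\kappa$.

*The greedy run.* Let $\|w\|\le D$. Take $\tau$ so small that the terms containing it change every gain by less than $s/(16b)$.

Suppose greedy holds a prefix $S$. Without the $\tau$ terms, the leaders and the samples of untouched pairs tie for the largest gain. By Eq. (13) and the definition of $H'$, all other samples are worse by at least $s/(8b)$. Hence greedy picks the tied candidate $i$ that maximizes $\ell_i(w)/\tau+U(S\cup i)$.

If $|S|=j<b$, the two samples of pair $j+1$ score $U(S)+2D$ and $U(S)+2D+w_{i(j+1)}-\theta(S)$. Every other candidate scores at most $D$. So greedy performs the next comparison. After $b$ picks it has named a cell $x$ containing $w$. The leader of $B_{f(x)}$ is then the only candidate with a positive score.

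After $t$ picks from this block, with $1\le t<b$, one of its remaining samples has gain at least $-3st/(4b)$, up to a common term and the $\tau$ terms. On the same scale, samples of other blocks have gain at most $-st/b$, and the remaining address samples have gain $-s$. So greedy completes the block. The address centers have norm at most $\tau/\beta$, and for small $\tau$ we obtain

$$\|\bar x(w)-rf(x)\|\le\epsilon.\tag{14}$$

*Recovering a zero.* Let $w$ be $\epsilon$-stationary. Its witnesses have norm at most $D/2+3\epsilon\le D$. Let $x^l$ be the cells that greedy names for them. Since the cell width exceeds $2\epsilon$, these cells differ by at most one in each coordinate. Eqs. (8) and (14) give

$$\Big\|w-r\sum_l\alpha_lf(x^l)\Big\|\le3\epsilon.$$

If $w_i>a$, every $x^l$ is last in coordinate $i$, so $f(x^l)_i\le0$. This forces $w_i\le3\epsilon<a$, a contradiction. By symmetry, $\|w\|_\infty\le a$. Therefore

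$$\Big\|r\sum_l\alpha_lf(x^l)\Big\|_1\le d(a+3\epsilon)<r/2.$$

If no $f(x^l)$ were zero, the absence of opposite values would make this norm exactly $r$. So a zero of $f$ lies among the $3^d$ cells around a cell containing $w$.

*Simulating queries.* The losses do not depend on $f$. The value $F(A)$ depends on $f$ only when $A$ is a full prefix plus a leader, and then through one value. A greedy run at any $w\in\mathbb R^d$ examines sets of size $b+1$ in just one step, and all of them extend the same $b$-set. They involve at most two full prefixes. Each query thus costs at most two evaluations of $f$, and the bound of Chen & Teng with $m=2^h$ completes the proof. □

**Remarks:** With an exact teacher, $k\beta v$ is a subgradient of $g$, and the center-of-gravity method gets within $\epsilon$ of $w^*$ in $O(d\log(D/\epsilon))$ queries (see Bubeck, 2015). With the greedy teacher, no learning rate, momentum or other update rule reaches stationarity at a linear rate uniformly over these instances, even in the plane.

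## 4 Appendix

### 4.1 Proof of Proposition 1

*Proof.* Put $o=(\frac12,\frac12)$. The points $a_t$ are integral, so $\chi_t\in\{\pm1\}^2$. We have

$$\|a_{t+1}-o\|_1\ge\langle\chi_t,a_{t+1}-o\rangle=\|a_t-o\|_1+2.$$

A limit $a$ of $a_t/t$ would therefore satisfy $\|a\|_1\ge2$. For all large $t$ we would have $\langle a,\chi_t\rangle=\|a\|_1$, and hence

$$\langle Ja,a_{t+1}-a_t\rangle=\langle Ja,\chi_t\rangle+2\langle a,\chi_t\rangle\ge\|a\|_1.$$

Summing and dividing by $t$ gives $0=\langle Ja,a\rangle\ge2$ in the limit, a contradiction. □

### 4.2 Proof of Proposition 2

*Proof.* The marginal gains of $C|A|(2n-|A|)$ are $C(2n-2|A|-1)\ge C$, and its second differences are $-2C$. The marginal gains of $U$ are at least $-C$, and its second differences are at most $2C$. The sum has nonnegative marginal gains and nonpositive second differences. □

### 4.3 Upper Bounds in Theorems 4 and 5

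*Proof.* Take a cube containing all centers in its interior, and divide it into a dyadic grid of cells of diameter at most $\epsilon$. Let $\Phi$ interpolate $\bar x$ linearly on the standard Kuhn triangulation of this grid. It maps the cube continuously into its interior. If $w$ has barycentric weights $\alpha_l$ in a simplex with vertices $w_l$, then

$$w-\Phi(w)=\sum_l\alpha_lv(w_l).$$

So every $w$ with $\|w-\Phi(w)\|\le\epsilon$ is $\epsilon$-stationary, with these vertices as witnesses.

In Theorem 4, $\Phi$ is computable in polynomial time and has a Lipschitz constant of polynomial bit length. Finding a point that such a map moves by at most $\epsilon$ is in PPAD (Etessami & Yannakakis, 2010).

In Theorem 5, take the cube $[-2D,2D]^d$ with $O(D/\epsilon)$ cells per side. We use the divide-and-conquer method of Hirsch et al. (1989) and Chen & Deng (2008). The map $w-\Phi(w)$ has topological degree one on this cube, since $\|\Phi\|\le D$.

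Given a subcube of nonzero degree with $m$ cells per side, query the $O(m^{d-1})$ grid points on the boundaries of its $2^d$ half-size subcubes. These values determine the map on those boundaries. If it vanishes there, output the zero. Otherwise the boundary values determine the degrees of the smaller cubes. By additivity one degree is nonzero, and we continue in that cube.

The recursion ends in a single cell that contains a zero and whose vertices have all been queried. Since $d\ge2$, the costs form a geometric series with sum $O((D/\epsilon)^{d-1})$. □
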